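# A pigeonhole proof that the rounded psd inequalities define a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Letchford and Sørensen proved that the rounded psd inequalities for the max-cut problem, which are infinite in number, define a polytope. Their proof rests on the polyhedrality of the hypermetric cone, a theorem established by way of Delaunay polytopes in lattices. We give a short direct proof that uses only the pigeonhole principle and induction. It shows that, on $n\ge 2$ vertices, the inequalities generated by vectors of $\ell_1$-norm at most $(2n)^n+1$ imply all the others. The polyhedrality of the hypermetric cone then follows as a corollary.

**Keywords** Max-cut problem · Polyhedral combinatorics · Hypermetric inequalities · Diophantine approximation

**Mathematics Subject Classification** 90C57 · 90C27 · 90C22

## 1 Introduction

For $n\ge 2$, let $V_n=\{1,\dots,n\}$, and let $E_n$ be the edge set of the complete graph on $V_n$. Write $\sigma(a)$ for the sum of the components of a vector $a\in\mathbb Z^n$, and call $a$ *odd* if $\sigma(a)$ is odd. The *rounded psd inequalities* in the variables $y\in\mathbb R^{E_n}$ are

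$$
\sum_{\{i,j\}\in E_n} a_ia_jy_{ij}\le\left\lfloor \sigma(a)^2/4\right\rfloor\qquad(a\in\mathbb Z^n \text{ odd}). \tag{1}
$$

They are valid for the cut polytope, that is, the convex hull of the incidence vectors of cuts, and they include the triangle and hypermetric inequalities (see [3,10]). We denote their solution set by $\mathcal R_n$.

Avis and Umemoto [3] asked whether $\mathcal R_n$ is a polytope. Letchford and Sørensen [15, Corollary 4] showed that it is, and that finitely many of the inequalities (1) suffice to describe it. They did so by a short reduction to the theorem of Deza, Grishukhin and Laurent [9] that the hypermetric cone is polyhedral. The difficulty lies in that theorem.

Here we prove the result from first principles. Given a long odd vector $a$, the pigeonhole principle supplies a vector $c$ with even components that lies close to the segment from $0$ to $a$. A short calculation shows that the inequality for $a$ follows from those for $a-c$ and $c\pm e_1,\dots,c\pm e_n$, where the $e_i$ are the unit vectors. All of these vectors are shorter than $a$, so induction applies. No Delaunay polytopes, volumes, limits or facial structure are involved.

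Section 2 puts the inequalities into matrix form and reviews the earlier proofs. The new proof is in Sect. 3. In Sect. 4 we deduce that the hypermetric cone is polyhedral, and sharpen the bound on the coefficients for $n\ge3$. Section 5 closes with two questions.

## 2 Rounded psd inequalities

We first recall a standard reformulation (Sect. 2.1), which is the only preparation needed. We then discuss earlier work (Sect. 2.2).

### 2.1 Matrix form

As is usual in semidefinite relaxations of max-cut (e.g., [13]), we associate with $y\in\mathbb R^{E_n}$ the symmetric matrix $X$ with $X_{ii}=1$ and $X_{ij}=1-2y_{ij}$ for $i\ne j$. Put $q(v)=v^TXv$. Then

$$
q(a)=\sigma(a)^2-4\sum_{\{i,j\}\in E_n}a_ia_jy_{ij}.
$$

For odd $a$ we have $\lfloor\sigma(a)^2/4\rfloor=(\sigma(a)^2-1)/4$, so the rounded psd inequality for $a$ says exactly that

$$
q(a)\ge 1. \tag{2}
$$

Throughout, $\|v\|=\sum_i|v_i|$ denotes the $\ell_1$-norm.

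### 2.2 The route through the hypermetric cone

The inequalities (1) with $\sigma(a)=1$ are the *hypermetric inequalities*. Their solution set is the *hypermetric cone* $\mathrm{HYP}_n$. Letchford and Sørensen [15] obtained $\mathcal R_n$ by projecting an affine section of $\mathrm{HYP}_{n+1}$.

The proofs known to us that this cone is polyhedral all use Assouad's representation [1] of its points as squared distances between vertices of a Delaunay polytope in a lattice. Deza et al. [9] combined this with the finiteness of the number of types of Delaunay polytope in each dimension, which goes back to Voronoi [16]. Avis and Grishukhin [2] bounded the coefficients of the facet-inducing inequalities. The simplest proof that we know of is due to Lovász (see [10, pp. 201–205]), and controls the coefficients by bounding the volume of a Delaunay polytope. Dutour Sikirić [11] used a similar argument for more general cones.

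These arguments start from a point that satisfies the whole infinite system, and examine the inequalities that are tight there. One has to construct a lattice and an empty sphere from the point, and prove a finiteness or volume result for the resulting polytopes. One must also allow for degenerate points, at which infinitely many inequalities can be tight, and then pass from tight inequalities to a finite description. The proof below has none of these steps, and does not need the passage to $n+1$ vertices. It assumes finitely many of the inequalities and derives the rest one at a time.

## 3 A finite description

We prove two lemmas in Sect. 3.1 and combine them in Sect. 3.2.

### 3.1 Two lemmas

The first lemma is a form of Dirichlet's theorem on simultaneous approximation, with its classical proof (see [12, Chap. XI]).

**Lemma 1** *For every $u\in\mathbb R^n$, there are an integer $k$ with $1\le k\le(2n)^n$ and a vector $c\in2\mathbb Z^n$ such that $\|ku-c\|<1$.*

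*Proof* Divide $[0,2)^n$ into $(2n)^n$ half-open cubes of side $1/n$. When their components are reduced modulo 2, two of the points $ju$, for $j=0,1,\dots,(2n)^n$, fall into the same cube. Their difference $ku$, taken with $k>0$, differs from some $c\in 2\mathbb Z^n$ by less than $1/n$ in every component. □

The second lemma tells us when subtracting $c$ from $a$ cannot increase $q$. It holds for every symmetric matrix $X$ with unit diagonal, whether positive semidefinite or not.

**Lemma 2** *Let $a,c\in\mathbb R^n$ and $0<t\le1$ satisfy $\|ta-c\|\le1$. If $q(c\pm e_i)\ge1$ for all $i\in V_n$ and both signs, then $q(a)\ge q(a-c)$.*

*Proof* Since $q(c\pm e_i)=q(c)\pm2(Xc)_i+1$, the hypothesis says that

$$
2|(Xc)_i|\le q(c)\qquad(i\in V_n). \tag{3}
$$

In particular, $q(c)\ge0$. From (3) and $\|ta-c\|\le1$ we get

$$
2t\,a^TXc\;=\;2q(c)+2(ta-c)^TXc\;\ge\;2q(c)-q(c)\;\ge\;t\,q(c).
$$

Dividing by $t$ gives $q(a)-q(a-c)=2a^TXc-q(c)\ge0$. □

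Inequalities of the form (3) are familiar from the description of Voronoi cells [16], and shortening a vector by subtracting a lattice vector is the basic step of lattice reduction. Diophantine approximation has also been used to prove polyhedrality before, notably by Dadush et al. [6] for Chvátal–Gomory closures. The observation made here is that the hypotheses of Lemma 2 are themselves rounded psd inequalities, for vectors that can be chosen shorter than $a$.

### 3.2 The induction

We can now prove the theorem of Letchford and Sørensen, with an explicit bound.

**Theorem 1** *Let $n\ge2$. The rounded psd inequalities (1) with $\|a\|\le(2n)^n+1$ imply all the others, and $\mathcal R_n$ is a polytope.*

*Proof* Let $y$ satisfy the inequalities with $\|a\|\le(2n)^n+1$. We show that $q(a)\ge1$ for every odd $a$, by induction on $m=\|a\|$. We may assume that $m\ge(2n)^n+2$.

Apply Lemma 1 to $u=a/m$, and put $t=k/m$. Then $1\le k\le m-2$ and $\|ta-c\|<1$. Since $\|ta\|=k$ and $\|a-ta\|=m-k$, the triangle inequality gives

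$$
\|c\pm e_i\|<k+2\le m\quad(i\in V_n),\qquad\qquad\|a-c\|<m-k+1\le m.
$$

The vectors $c\pm e_i$ and $a-c$ are odd, because $c\in2\mathbb Z^n$. By induction, they all satisfy (2). Lemma 2 now yields $q(a)\ge q(a-c)\ge1$.

Thus $\mathcal R_n$ is described by finitely many of the inequalities (1). It is bounded, because the odd vectors $2e_i-e_j$ and $2e_i+e_j$, for $i\neq j$, give $y_{ij}\ge0$ and $y_{ij}\le1$. □

*Example* The same step often applies well below the bound. Take $n=3$, $a=(4,4,3)$, $c=(2,2,2)$ and $t=1/2$. The vectors $a-c=c-e_3=(2,2,1)$ and $c+e_3=(2,2,3)$ give

$$
4y_{12}+2y_{13}+2y_{23}\le6\qquad\text{and}\qquad4y_{12}+6y_{13}+6y_{23}\le12.
$$

Three times the first plus the second is $16y_{12}+12y_{13}+12y_{23}\le30$, which is the inequality for $a$. □

## 4 Consequences of the finite description

The earlier route also yields the polyhedrality of the hypermetric cone, and better coefficient bounds than the one in Theorem 1. We recover the former in Sect. 4.1, and obtain a bound comparable to Lovász's in Sect. 4.2. Neither is needed for Theorem 1.

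### 4.1 The hypermetric cone

The theorem of Deza et al. [9] follows by scaling.

**Corollary 1** *Let $n\ge2$. The hypermetric inequalities with $\|a\|\le(2n)^n+1$ describe $\mathrm{HYP}_n$. In particular, $\mathrm{HYP}_n$ is polyhedral.*

*Proof* Let $y$ satisfy these inequalities, and consider the finitely many inequalities (1) with $\|a\|\le(2n)^n+1$. Those with $\sigma(a)=\pm1$ are hypermetric, since $a$ and $-a$ give the same inequality. The rest have positive right-hand sides. Hence $\varepsilon y$ satisfies all of them for some small $\varepsilon>0$. By Theorem 1, $\varepsilon y$ satisfies every hypermetric inequality. These are homogeneous, so $y\in\mathrm{HYP}_n$. □

### 4.2 Coefficients of facet-inducing inequalities

Lovász's argument gives $|a_i|\le n!\,2^n/\binom{2n}{n}$ for the facets of $\mathrm{HYP}_n$ (see [7,10]). This is asymptotic to $\sqrt{\pi n}\,n!/2^n$. Borrowing his idea of comparing volumes, we get a bound of similar size for $\mathcal R_n$.

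We use two standard facts. First, $\mathcal R_n$ is full-dimensional, because it contains the cut polytope, which is full-dimensional [4]. The second is Minkowski's theorem (see [5, Chap. III]): if $\Lambda$ is a lattice of full rank in $\mathbb R^n$, then every convex set that is symmetric about the origin and has volume greater than $2^n\det\Lambda$ contains a non-zero point of $\Lambda$.

**Proposition 1** *Let $n\ge3$. If the rounded psd inequality for $a$ induces a facet of $\mathcal R_n$, then $|a_i|\le n!/2^{n-1}$ for all $i\in V_n$. Consequently, the inequalities (1) whose vectors obey this bound describe $\mathcal R_n$.*

*Proof* Suppose, say, that $|a_1|>n!/2^{n-1}$. Let $B$ be the matrix with columns $a,e_2,\dots,e_n$. The set $\{B\lambda:\|\lambda\|<2\}$ has volume $4^n|a_1|/n!>2^{n+1}$. The integer vectors with even component sum form a lattice of determinant 2. By Minkowski's theorem, this lattice contains a non-zero vector $c=B\lambda$ with $\|\lambda\|<2$.

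Let $y$ be any point of the facet. For each column $b$ of $B$ we have $q(b)=1$, and also $q(c\pm b)\ge1$, since $c\pm b$ is odd. As in (3), this gives $2|b^TXc|\le q(c)$. Therefore

$$
0\le2q(c)=2\lambda^TB^TXc\le\|\lambda\|\,q(c),
$$

which forces $q(c)=0$. It follows that $B^TXc=0$, and so $Xc=0$.

Choose $j$ with $c_j\ne0$, and regard $(Xc)_i=0$, for $i\ne j$, as linear equations in $y$. They are independent, because $y_{ij}$ occurs in the equation indexed by $i$ and in none of the others. The facet thus satisfies $n-1\ge2$ independent equations, which is impossible since $\mathcal R_n$ is full-dimensional.

For the last statement, Theorem 1 describes $\mathcal R_n$ by finitely many of the inequalities (1). In a finite description of a full-dimensional polytope, the facet-inducing inequalities suffice. □

## 5 Conclusions

The polyhedrality of $\mathcal R_n$ and of $\mathrm{HYP}_n$ comes from one elementary fact: the rounded psd inequality for a sufficiently long vector is implied by those for at most $2n+1$ shorter vectors.

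Two questions suggest themselves. The first is how large the coefficients really need to be. For $n=8$, Proposition 1 gives $|a_i|\le315$, whereas the computations of Deza and Dutour Sikirić [8], who call $\mathcal R_n$ the hypermetric polytope, show that $|a_i|\le5$ is enough. The second is whether a similar induction works for the gap inequalities of Laurent and Poljak [14]. There the right-hand side of (2) varies with $a$, so Lemma 2 alone does not suffice.

## References

1. Assouad, P.: Sur les inégalités valides dans $L^1$. Eur. J. Comb. **5**, 99–112 (1984)
2. Avis, D., Grishukhin, V.P.: A bound on the $k$-gonality of facets of the hypermetric cone and related complexity problems. Comput. Geom. **2**, 241–254 (1993)
3. Avis, D., Umemoto, J.: Stronger linear programming relaxations of max-cut. Math. Program. **97**, 451–469 (2003)
4. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. **36**, 157–173 (1986)
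5. Cassels, J.W.S.: An Introduction to the Geometry of Numbers. Springer, Berlin (1959)
6. Dadush, D., Dey, S.S., Vielma, J.P.: On the Chvátal–Gomory closure of a compact convex set. Math. Program. **145**, 327–348 (2014)
7. Deza, M., Dutour, M.: The hypermetric cone on seven vertices. Exp. Math. **12**, 433–440 (2003)
8. Deza, M., Dutour Sikirić, M.: The hypermetric cone on 8 vertices and some generalizations. arXiv:1503.04554 (2015)
9. Deza, M., Grishukhin, V.P., Laurent, M.: The hypermetric cone is polyhedral. Combinatorica **13**, 397–411 (1993)
10. Deza, M.M., Laurent, M.: Geometry of Cuts and Metrics. Springer, Berlin (1997)
11. Dutour Sikirić, M.: The seven dimensional perfect Delaunay polytopes and Delaunay simplices. arXiv:1505.03687 (2015)
12. Hardy, G.H., Wright, E.M.: An Introduction to the Theory of Numbers, 5th edn. Oxford University Press, Oxford (1979)
13. Laurent, M., Poljak, S.: On a positive semidefinite relaxation of the cut polytope. Linear Algebra Appl. **223/224**, 439–461 (1995)
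14. Laurent, M., Poljak, S.: Gap inequalities for the cut polytope. Eur. J. Comb. **17**, 233–254 (1996)
15. Letchford, A.N., Sørensen, M.M.: Binary positive semidefinite matrices and associated integer polytopes. Math. Program. **131**, 253–271 (2012)
16. Voronoi, G.F.: Nouvelles applications des paramètres continus à la théorie des formes quadratiques. Deuxième mémoire. J. Reine Angew. Math. **134**, 198–287 (1908); **136**, 67–178 (1909)
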